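\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Aircraft routing: periodicity with few extra checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the periodic aircraft routing problem, the same one-day lines of flying are operated every day, and each airplane must be checked at a base before it exceeds a limit on its flying days or, more generally, on its flight hours. Meunier, Parmentier, and Tellache proved that nothing is lost by repeating the routing daily when the limit is at most four days. This paper deals with arbitrary limits.

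We prove that every feasible instance has a daily routing in which all airplanes follow a single Euler tour, provided that the limit is multiplied by $1+\eps$ and that each airport other than a base may perform $O(\log(2/\eps))$ checks per night. This number depends neither on the network, nor on the size of the fleet, nor on the limit. The tour is computed in time polynomial in the size of the instance and in $1/\eps$. For a limit of $\gamma$ days, $O(\log\gamma)$ checks per airport and night suffice with no extension of the limit.

If several closed trails are allowed, one check per airport and night already keeps the extension within an absolute constant factor. Without extra checks, no constant factor is possible for flight hours.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aircraft routing}

An airline that operates the same flights every day has to decide which airplane takes which flight, in such a way that each airplane gets a maintenance check often enough. Checks take place at night, in airports called bases. In the model of Gopalan and Talluri~\cite{GT}, the flights of a day are first grouped into lines of flying (LOFs), each flown by one airplane, and it remains to connect the LOFs overnight. It is customary to make the same connections every night. One often asks in addition that they form a single cycle, so that all airplanes wear evenly~\cite{CJNZ}.

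Meunier, Parmentier, and Tellache~\cite{MPT} asked whether the first of these conventions rules out feasible instances. They proved that it does not when the limit between two checks is at most four days, and they left larger limits open. The second convention is already restrictive for four days: Talluri~\cite{Tal} showed that a single cycle need not exist, and that deciding its existence is $\mathsf{NP}$-complete. Moreover, limits are often expressed in flight hours, and finding a daily routing then contains bin packing.

The underlying question is how much an airline gives up by insisting on one cycle, repeated daily and computed efficiently, when the alternative is an arbitrary routing over an infinite horizon. We measure this loss by two quantities: the extension of the limit, and the number of checks performed outside the bases. Our main result is that an arbitrarily small relative extension, together with a constant number of extra checks per airport and night, always suffices.

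\subsection{Periodicity}

An \emph{instance} consists of a connected Eulerian directed graph $D=(V,A)$ with $m$ arcs, a set $B\subseteq V$, a positive rational \emph{weight} $w_a$ for each arc $a$, and a rational \emph{limit} $H>0$. Loops and parallel arcs are allowed. The instance is \emph{feasible} if there are $m$ semi-infinite walks with the following two properties.
\begin{itemize}
\item For every $j$, each arc is the $j$th arc of exactly one walk.
\item Every walk returns to $B$ infinitely often, and its weight between two consecutive visits is at most $H$.
\end{itemize}
The vertices are the airports, $B$ is the set of bases, the arcs are the LOFs, and the walks are the airplanes. The weight of a LOF is its number of flight hours. The problem of~\cite{MPT} is the case where all weights are $1$ and $H$ is a number $\gamma$ of days.

A \emph{route} is a finite walk with at least one arc and no internal vertex in $B$. A \emph{daily plan with limit $H'$ and excess $s$} is a partition of $A$ into routes of weight at most $H'$, at most $s$ of which end at any given vertex outside $B$. At each vertex, as many routes start as end, so the routes can be concatenated into closed trails. The airplanes follow these trails forever and are checked at the end of each route. An airport outside $B$ thus performs at most $s$ checks per night.

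A daily plan is a \emph{rotation} if its routes can be concatenated into a single Euler tour. With excess $0$, daily plans correspond to the ``absolutely periodic solutions'' of~\cite{MPT}, and rotations to the ``Maintenance Euler Tours'' of~\cite{Tal}.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, every feasible instance has a rotation with limit $(1+\eps)H$ and excess $80\log_2(1/\eps)+750$. A deterministic algorithm, polynomial in the size of the instance and in $1/\eps$, returns such a rotation or correctly reports that the instance is infeasible.
\end{theorem}

The constants have not been optimized, and they are too large for practical use. The point is that the excess does not depend on the instance. The extension of the limit decreases exponentially with the excess, and it is bounded as soon as the excess is $1$.

\begin{theorem}\label{thm:one}
Every feasible instance has a daily plan with limit $1500H$ and excess $1$, which can be computed in polynomial time.
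\end{theorem}

When the limit counts days, taking $\eps<1/\gamma$ in Theorem~\ref{thm:main} leaves it unchanged. A direct argument gives better constants in this case.

\begin{theorem}\label{thm:days}
Every feasible instance with unit weights and integer limit $\gamma$ has a rotation with limit $\gamma$ and excess $8\log_2(\gamma+1)+17$, which can be computed in time polynomial in $m$ and $\gamma$.
\end{theorem}

Neither relaxation in Theorem~\ref{thm:main} can be dropped. The second item below relies on a recent hardness result for bin packing~\cite{OAI}, which is not used elsewhere in the paper.

\begin{proposition}\label{prop:needed}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $C$, some feasible instance has no daily plan with limit $CH$ and excess $0$.
\item Unless $\mathsf{P}=\mathsf{NP}$, there is no constant $c$ such that a daily plan with limit $H$ and excess $c$ can be computed in polynomial time for every feasible instance.
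\end{enumerate}
\end{proposition}

We do not know whether $\log(1/\eps)$ is the right order in Theorem~\ref{thm:main}, nor whether a constant excess is possible in Theorem~\ref{thm:days}.

\subsection{Rounding}

All three theorems are obtained by rounding a fractional decomposition of $D$ into routes. With excess $0$, the task is to decompose a flow into short paths, a problem studied by Pie\'nkosz and Ko{\l}ty\'s~\cite{PK}. With a single airport outside $B$, it includes bin packing, for which Hoberg and Rothvoss~\cite{HR} obtained a logarithmic additive error, and for which a constant additive error is now known to be impossible unless $\mathsf{P}=\mathsf{NP}$~\cite{OAI,DA}.

Section~\ref{sec:integer} treats integer weights with limit $K$ and reaches an excess $O(\log K)$. It combines known tools: a linear program of arc-flow type~\cite{VdC}, and the iterated rounding with blocks of consecutive variables that appears in the work of Karmarkar and Karp~\cite{KK}, Bohus~\cite{Boh}, and Bansal and Kulkarni~\cite{BK}.

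The main work, in Section~\ref{sec:general}, is to bring $K$ down to a power of $1/\eps$. The weights cannot simply be rounded up, because a route may contain arbitrarily many light arcs. These arcs must first be glued together, before we know the state of the airplanes that fly them. To this end, we replace the hour counter by a noisy counter with few values, and we glue arcs on which this counter agrees. The noise makes a tiny fraction of the routes too long, and those are cut by extra checks.

For this to be affordable, the counter needs a number of values that is polylogarithmic in the number of arcs an airport is responsible for. Conversely, once the weights take few values, each airport can be made responsible for few arcs. We alternate these two reductions with summable losses, a scheme borrowed from the packet routing theorem of Leighton, Maggs, and Rao~\cite{LMR}.

\section{Integer weights}\label{sec:integer}

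A \emph{network} is a triple $(D,B,w)$ as above, except that $D$ is only required to have equal in- and outdegrees. A \emph{fractional plan with limit $H$ and excess $s$} assigns a coefficient $\mu_R\geq0$ to each of the finitely many routes $R$ of weight at most $H$, so that
\begin{itemize}
\item each arc is traversed with total coefficient $1$, repeated traversals being counted;
\item the routes ending at any given vertex outside $B$ have total coefficient at most $s$.
\end{itemize}
Feasibility is used only through the next lemma, an averaging argument of the kind used in~\cite{MPT}.

\begin{lemma}\label{lem:average}
Every feasible instance has a fractional plan with limit $H$ and excess $0$.
\end{lemma}

\begin{proof}
Cut the $m$ walks at their visits to $B$. Let $\mu_R^T$ be the number of times the route $R$, from $B$ to $B$, is flown entirely within the first $T$ days, divided by $T$. Each arc is flown $T$ times during these days. The number of traversals outside the counted routes is bounded independently of $T$. Hence any limit point of $\mu^T$ is a fractional plan as required.
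\end{proof}

Suppose now that the weights and the limit $K$ are integers. A \emph{node} is a pair $(v,i)$ formed by a vertex $v$ and a \emph{level} $i\in\{0,\ldots,K\}$. A \emph{labeling} $x$ gives each arc $a=(u,v)$ a probability distribution $(x_{a,i})_{0\leq i\leq K-w_a}$. We view $x_{a,i}$ as a flow from the node $(u,i)$ to the node $(v,i+w_a)$. The \emph{balance} of a node is its inflow minus its outflow. The labeling has \emph{excess $s$} if, for each $v\notin B$, the positive balances of the nodes of $v$ add up to at most $s$.

A fractional plan with limit $K$ and excess $s$ yields a labeling with excess $s$: label each traversal of an arc with the weight that precedes it on its route. Finding such a labeling is a linear program of size polynomial in $m$ and $K$. Our algorithms only solve programs of this kind, and they never need to be given a fractional plan.

\begin{proposition}\label{prop:round}
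Suppose that a network with integer weights has a fractional plan with integer limit $K$ and excess $s$. Then a daily plan with limit $K$ and excess $s+8\log_2(K+1)+16$ can be computed in time polynomial in the size of the network and in $K$.
\end{proposition}

\begin{proof}
Compute a labeling $x$ with excess $s$. For $v\notin B$ and an integer $\theta$, let $F(v,\theta)$ be the sum of the balances of the nodes $(v,i)$ with $i>\theta$. We have $F(v,\theta)\leq s$. We make $x$ integral while controlling these quantities.

Associate two sorted \emph{lists} with each $v\notin B$. The first contains the variables $x_{a,i}$ with $a$ entering $v$, with key $i+w_a$. The second contains those with $a$ leaving $v$, with key $i$. Then $F(v,\theta)$ is the sum of the variables with key larger than $\theta$ in the first list, minus the same sum in the second list.

A variable is \emph{floating} if it lies strictly between $0$ and $1$. Only floating variables will be modified. As long as a list has more than $4(K+1)$ floating variables, it requires the sum of the variables of each key to stay constant. When this number is first at most $4(K+1)$, the list starts a \emph{phase}. It starts a new phase each time the number has dropped to at most half its value at the start of the current one.

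At the start of a phase, the floating variables of the list are divided into blocks of eight consecutive ones and a last block of fewer than eight. During the phase, the list only requires the sum of each block of eight to stay constant. In all cases, a list with $f>0$ floating variables imposes fewer than $f/4$ constraints.

Suppose that there are $\varphi>0$ floating variables in total. Each lies in at most two lists, so the lists impose fewer than $\varphi/2$ constraints. An arc with a floating variable has at least two, so at most $\varphi/2$ of the equations $\sum_i x_{a,i}=1$ involve floating variables. Some nonzero direction therefore preserves all constraints. Move along it until one more variable is integral, and repeat until $x$ is integral.

Consider the sum of the variables with key larger than $\theta$ in a list. It does not change before the first phase. During a phase, every block keeps its sum; this includes the last block, because the total of the list is constant. At most one block is cut by $\theta$, and one of its two parts has at most four variables. The sum thus changes by at most $4$ per phase. A list never has exactly one floating variable, so at most $\log_2(4(K+1))$ of its phases involve floating variables. In the end, $F(v,\theta)\leq c\coloneqq\lfloor s+8\log_2(K+1)+16\rfloor$.

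Each arc now has a departure level and an arrival level. At $v\notin B$, let $\alpha_1\geq\cdots\geq\alpha_d$ be the arrival levels and $\beta_1\geq\cdots\geq\beta_d$ the departure levels. We have $\alpha_{j+c}\leq\beta_j$ for $j\leq d-c$, since otherwise $F(v,\beta_j)\geq(j+c)-(j-1)>c$. Connect the $(j+c)$th arrival to the $j$th departure. Levels increase along the connected arcs, which therefore form routes of weight at most $K$. At most $c$ of them end at $v$.
\end{proof}

A single Euler tour costs one more check per airport. The proof is a patching argument in the spirit of Gilmore and Gomory~\cite{GG}.

\begin{lemma}\label{lem:rotation}
If $D$ is connected, a daily plan with limit $H$ and excess $s$ can be turned in polynomial time into a rotation with limit $H$ and excess $s+1$.
\end{lemma}

\begin{proof}
Concatenate the routes into closed trails, and attach a check to the last arc of each route. Process the vertices one at a time. Suppose that $r\geq2$ closed trails pass through the current vertex $v$, and choose one passage on each. For the $j$th passage, let $\alpha_j$ be the weight flown since the last check, which is $0$ if the incoming arc carries a check. Let $\beta_j$ be the weight from the outgoing arc up to the next check. Then $\alpha_j+\beta_j\leq H$.

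Number the passages so that $\alpha_1\leq\cdots\leq\alpha_r$. For $j<r$, connect the $j$th incoming arc to the $(j+1)$th outgoing arc; this is allowed because $\alpha_j+\beta_{j+1}\leq H$. Connect the $r$th incoming arc to the first outgoing arc, and give this incoming arc a check. The $r$ trails merge into one, with at most one new check at $v$. Since $D$ is connected, a single closed trail remains at the end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:days}]
Apply Lemma~\ref{lem:average}, Proposition~\ref{prop:round} with $K=\gamma$, and Lemma~\ref{lem:rotation}.
\end{proof}

\section{Arbitrary weights}\label{sec:general}

\subsection{Coarsenings and service points}

A \emph{coarsening} of a network is obtained by partitioning its arcs into routes and replacing each route with one arc that has the same ends and at least the same weight. A daily plan of a coarsening expands into a daily plan of the original network, with the same limit and excess.

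To keep track of where routes may be cut, we use a set $S$ of \emph{serviceable} arcs. For each of them, either the tail or the head is chosen as its \emph{service point}. The \emph{load} is the largest number of service points at a vertex outside $B$. A fractional plan is \emph{admissible} if none of the routes it uses has two consecutive arcs outside $S$.

Small loads come from the following standard property of extreme points. When each arc carries a probability distribution on a finite set of options, we call an arc \emph{split} if its distribution is not concentrated on one option.

\begin{lemma}\label{lem:split}
Let each arc carry a probability distribution on a finite set of options. Suppose that each vertex $v\notin B$ comes with $q$ linear forms in these probabilities, involving only arcs incident to $v$. One can compute in polynomial time distributions that give the same values to all the forms, and an assignment of each split arc to one of its ends outside $B$, such that no vertex receives more than $q$ arcs.
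\end{lemma}

\begin{proof}
Take an extreme point of the polytope of all distributions that give these values. Let $X$ be a set of split arcs, and let $U$ be the set of their ends outside $B$. For each arc of $X$, we may shift probability in either direction between two options of its support. These shifts affect at most $q|U|$ forms, and no nontrivial combination of them leaves all the forms unchanged. Hence $|X|\leq q|U|$, and Hall's theorem provides the assignment.
\end{proof}

\subsection{From few weights to a small load}

\begin{lemma}\label{lem:load}
Suppose that a network with integer weights has a fractional plan with integer limit $K$ and excess $s$. In time polynomial in the size of the network and in $K$, one can compute a coarsening with service points of load at most $K+1$ that has an admissible fractional plan with limit $K$ and excess $s$.
\end{lemma}

\begin{proof}
Compute a labeling with excess $s$, and apply Lemma~\ref{lem:split} to the balances. Each unsplit arc now joins two definite nodes. At every node outside $B$, pair as many entering unsplit arcs as possible with leaving unsplit arcs. Since levels increase, the pairs link the unsplit arcs into routes. Replace each of these routes with an arc of the same weight joining the same two nodes. The balances are unchanged. The serviceable arcs are the split arcs, and their service points are their assigned ends.

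The flow between the nodes is acyclic. Decompose it into paths that stop upon reaching $B$, in such a way that the amount ending at any node outside $B$ is the positive part of its balance. These paths give a fractional plan with limit $K$ and excess $s$. Two of the new arcs are never consecutive on a path, because the pairing was maximal. The plan is thus admissible.
\end{proof}

\subsection{From a small load to few weights}

The following proposition is the core of the paper.

\begin{proposition}\label{prop:core}
Let $k\geq256$ be an integer. Suppose that a network, given with service points of load at most $2^k$, has an admissible fractional plan with limit $H$ and excess $s$. In time polynomial in the size of the network and in $k$, one can compute a coarsening whose weights are multiples of $H/k^{10}$ and that has a fractional plan with limit $(1+20/k)H$ and excess $s+20/k$.
\end{proposition}

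We use two elementary probabilistic facts. First, if $X$ is the sum of a fixed nonnegative integer and a Bernoulli variable, then its variance is at most $\E X$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, this gives
\begin{equation}\label{eq:mgf}
\E\, e^{t(X-\E X)}\leq e^{t^2\E X}\qquad\text{for }|t|\leq1.
\end{equation}
Second, a nonnegative supermartingale that starts at $1$ ever reaches $\theta$ with probability at most $1/\theta$ (Ville's inequality). Randomness only serves to show that certain fractional objects exist.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Scale the weights so that $H=k^4$, and set
\[
K\coloneqq k^4+2k^3,\qquad \eta\coloneqq k^{-1},\qquad \delta\coloneqq k^{-5}.
\]
Note that $K+k^3\leq2k^4$. We write $\{w_a\}$ for the fractional part of $w_a$. Steps~1 to~3 build the coarsening, and Steps~4 to~6 show that it has the required fractional plan.

\medskip
\noindent\emph{Step 1: a noisy counter.}
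Let $\xi_a$ be the sum of $\lfloor w_a\rfloor$ and a Bernoulli variable with mean $\{w_a\}$. In this proof, a \emph{node} is a triple $(v,i,b)$ formed by a vertex, a level $i\in\{0,\ldots,K\}$, and a bit $b$. The bit records whether the previous arc was outside $S$. For $z=(v,i,b)$, we write $z^\uparrow\coloneqq(v,i+1,b)$.

The possible \emph{departure nodes} of an arc $a=(u,v)$ are the nodes $(u,i,b)$ with $i+w_a\leq K$, and with $b=0$ if $a\notin S$. From such a node, the arc arrives at the random node $(v,i+\xi_a,b_a)$, where $b_a=0$ if $a\in S$ and $b_a=1$ otherwise. A \emph{noisy labeling} gives each arc a probability distribution on its departure nodes. The expected movements form a flow between the nodes, whose balances and excess are defined as in Section~\ref{sec:integer}.

We claim that some noisy labeling has excess $s+1/k$. Follow a route of the admissible plan, starting with level $0$ and bit $0$, and draw an independent copy of $\xi_a$ at each traversal. The \emph{lead} is the current level minus the weight flown since the start or the last reset. Before each serviceable arc, test whether the lead exceeds $k^3$. If it does, \emph{reset} the level and the bit to $0$ at the service point of this arc.

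The lead grows by less than $1$ per arc, and one of any two consecutive arcs is serviceable. The lead is thus at most $k^3+2$ at every departure, and all departure nodes are legal. The departure node of a traversal does not depend on its own copy of $\xi_a$. Summing over the routes with their coefficients therefore gives a noisy labeling, whose positive balances come only from the ends of routes and from the resets.

By~\eqref{eq:mgf}, the quantity $\exp\bigl(t\sum(\xi_a-w_a)-t^2\sum w_a\bigr)$, with sums over the arcs flown so far, is a supermartingale. Take $t=\eta/2$. Since the route has weight at most $k^4$, this quantity is at least $e^{k^2/4}$ when the lead first exceeds $k^3$. So the route has a reset with probability at most $e^{-k^2/4}$. The resets at a vertex outside $B$ then have total amount at most $2^ke^{-k^2/4}\leq1/k$, which proves the claim.

Compute a noisy labeling with excess $s+1/k$ by linear programming, and apply Lemma~\ref{lem:split} to its balances. Call the result $x$. Each vertex is assigned at most $2(K+1)\leq4k^4$ split arcs.

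\medskip
\noindent\emph{Step 2: strands.}
An unsplit arc $a=(u,v)$ has a definite departure node $(u,i,b)$. Its \emph{target} is the node $z=(v,i+\lfloor w_a\rfloor,b_a)$. It sends $1-\{w_a\}$ to $z$ and $\{w_a\}$ to $z^\uparrow$.

At every node $z$ outside $B$, pair as many unsplit arcs with target $z$ as possible with unsplit arcs departing from $z$. The pairs link the unsplit arcs into open and closed \emph{strands}. By maximality,
\begin{equation}\label{eq:maximal}
\text{no node outside $B$ is both the end of an open strand and the start of one.}
\end{equation}
Two closed strands through a common node can be merged by exchanging two pairs. We may thus assume that the closed strands are pairwise node-disjoint. Choose a first arc on each of them.

We now concentrate the fractional parts on few arcs. Consider two laminar families of sets of unsplit arcs. The first consists of the singletons and the prefixes of the strands, and the second of the sets of arcs with a given target. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter~41]{Sch}; see also~\cite{Knu} for this kind of rounding. We can therefore compute integers $n_a\geq0$ whose sum over each of these sets is the floor or the ceiling of the corresponding sum of the $\{w_a\}/\delta$. Then add $1$ to $n_a$ for the last arc $a$ of each closed strand.

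For every walk $Q$ that follows a strand, possibly for several laps, we get
\begin{equation}\label{eq:strand}
\sum_{a\in Q}\{w_a\}\leq\delta\sum_{a\in Q}n_a+2\delta.
\end{equation}
Indeed, the rounding error is less than $1$ on each prefix, and the added unit covers the error of a full lap. Let $N_z$ be the sum of the $n_a$ over the arcs with target $z$, and let $p_z$ be the sum of their $\{w_a\}$. Since the closed strands are node-disjoint,
\begin{equation}\label{eq:node}
|\delta N_z-p_z|\leq2\delta.
\end{equation}
The arcs of a closed strand satisfy $0<w_a<1$. Hence $n_a>0$ always implies $\{w_a\}>0$, and $z^\uparrow$ exists whenever $N_z>0$.

\medskip
\noindent\emph{Step 3: the coarsening.}
Break the strands after every arc with $n_a>0$. The resulting routes, together with the split arcs, are called \emph{pieces}. In each piece that contains a serviceable arc, \emph{keep} the service point of the first such arc, and break the piece there if this point is internal. Replace each of the routes so obtained with one arc, and round its weight up to a multiple of $\eta\delta=H/k^{10}$. This is our coarsening.

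A piece $P$ thus becomes one or two arcs, whose total weight $\widehat w(P)$ is at most $w(P)+2\eta\delta$. Here $w(P)$ is the weight of $P$ before rounding.

\medskip
\noindent\emph{Step 4: random walkers.}
For a piece $P$ on a strand, with last arc $a$, let $z_P$ be the target of $a$, and set $\pi_P\coloneqq(1-\eta)\delta n_a$. We have $\pi_P<1$, because $\delta n_a\leq1+\delta$. Define a new flow through the nodes and the pieces as follows.
\begin{enumerate}[label=(\roman*)]
\item Each split arc carries the same flow as in $x$.
\item Each piece $P$ on a strand carries one unit. It sends $\pi_P$ to the node $z_P^\uparrow$. It sends the rest directly to the next piece of the strand, or to the node $z_P$ if there is no next piece.
\item The first piece of an open strand receives its unit from its departure node. A piece that follows $P$ on a strand receives the missing amount $\pi_P$ from the node $z_P$. We call this last movement a \emph{refill}.
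\item Each node $z$ outside $B$ sends $\eta\delta N_z$ to $z^\uparrow$. We call this movement a \emph{lift}.
\end{enumerate}
Items (ii) and (iv) together divert $\delta N_z$ from $z$ to $z^\uparrow$, where the unsplit arcs of $x$ diverted $p_z$. The balance of a node $z$ outside $B$ therefore changes by $(p_z-\delta N_z)-(p_y-\delta N_y)$, where $y^\uparrow=z$ and the second term is absent at level $0$. By~\eqref{eq:node}, the positive balances at a vertex outside $B$ now add up to at most $s+1/k+2\delta\cdot4k^4=s+9/k$.

We turn this flow into a Markov chain. \emph{Walkers} are created on the pieces leaving $B$ according to the flow, and at each node outside $B$ in an amount equal to the negative part of its balance. A walker chooses each movement with probability proportional to its flow. At a node outside $B$, stopping counts as a movement whose flow is the positive part of the balance. A walker also stops when it reaches $B$. Its level never decreases and never exceeds $K$.

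Every walker stops almost surely. Otherwise, the chain would have a recurrent class in which no walker stops and the level is constant. Since the weights are positive, this class would contain no split arc. It would also contain no piece with $\pi_P>0$ and no node with $N_z>0$, hence no closed strand and no refill. Walkers would then pass from the end of an open strand to the start of one through a single node, contradicting~\eqref{eq:maximal}.

It follows that the traffic equations of the chain have a unique solution, which is our flow. In particular, the walkers traverse each piece with total amount $1$. Lifts do not change the bit, so one of any two consecutive pieces of a walker has a kept service point.

\medskip
\noindent\emph{Step 5: few walkers are late.}
\emph{Mark} each traversal of a split arc independently with probability $\delta$. Consider a traversal of a piece that departs at level $i$. Its \emph{future} consists of this traversal and the following ones, up to and including the first marked one, or until the walker stops. The traversal is \emph{late} if the total weight $\widehat w$ of its future exceeds $K-i+14k^3$. We show that, whatever the past, this has probability at most $3e^{-k^2}$.

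Let $g(P)$ be the expected gain of level on a piece $P$. It is $w_a$ for a split arc $a$, and $\sum_{a\in P}\lfloor w_a\rfloor+\pi_P$ on a strand. Let $G$ be the sum of $g$ over the future. Each of the following statements fails with probability at most $e^{-k^2}$.
\begin{enumerate}[label=(\alph*)]
\item \emph{The future has at most $k^7$ traversals of split arcs.} Indeed, $(1-\delta)^{k^7}\leq e^{-k^2}$.

\item \emph{The future has at most $k^7$ refills.} At a node $z$, the refills carry at most $(1-\eta)\delta N_z$, and the lift carries $\eta\delta N_z$. Since $(1-\eta)(1+\eta/2)+\eta/2\leq1$, the quantity $(1+\eta/2)^{\#\text{refills}}\,2^{-\#\text{lifts}}$ is a supermartingale. There are at most $K$ lifts, so the probability of failure is at most $2^K(1+\eta/2)^{-k^7}\leq e^{-k^2}$.

\item \emph{We have $(1-\eta)G\leq K-i+k^3$.} Let $G'$ and $I'$ be the sums of the expected and of the actual gains over the pieces of the future traversed so far. By~\eqref{eq:mgf}, the quantity $\exp\bigl(\eta(G'-I')-\eta^2G'\bigr)$ is a supermartingale. If it stays below $e^{k^2}$, then $(1-\eta)G'\leq I'+k^3$ throughout, and $I'\leq K-i$.
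\end{enumerate}

Assume that all three statements hold. A \emph{ride} is a maximal part of the future that follows a strand directly from piece to piece. A ride other than the first begins with a refill or at the start of an open strand. In the latter case, by~\eqref{eq:maximal}, the walker reached the departure node by a split arc or by a movement that raised its level. There are thus at most $1+2k^7+K\leq3k^7$ rides.

A ride $Q$ has at most $1+\sum_{a\in Q}n_a$ pieces. By~\eqref{eq:strand},
\[
\widehat w(Q)\leq\sum_{a\in Q}\lfloor w_a\rfloor+(1+2\eta)\delta\sum_{a\in Q}n_a+3\delta
\leq(1+4\eta)\sum_{P\text{ in }Q}g(P)+3\delta.
\]
A split arc $P$ satisfies $\widehat w(P)\leq g(P)+\delta$. The total weight of the future is therefore at most
\[
(1+4\eta)G+10\delta k^7\leq(1+6\eta)(K-i+k^3)+k^3\leq K-i+14k^3,
\]
and the traversal is not late.

\medskip
\noindent\emph{Step 6: cutting the walks.}
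Cut the walk of each walker at the assigned end of every marked traversal, and at the kept service point of every late traversal that has one. All cuts fall between arcs of the coarsening. At a vertex outside $B$, they have total amount at most $4k^4\delta+3\cdot2^ke^{-k^2}\leq5/k$. Together with the stops, this makes at most $s+14/k$.

It remains to bound the weight of a resulting route $R$. On every traversal of a piece $P$,
\begin{equation}\label{eq:piece}
\widehat w(P)\leq(\text{gain of level on }P)+2.
\end{equation}
This is clear for a split arc. On a strand, it follows from~\eqref{eq:strand} applied to the arcs of $P$ other than the last, which have $n_a=0$.

Let $P_1,\ldots,P_r$ be the traversals that contribute at least one arc to $R$. If $r\leq3$, then $R$ has weight at most $K+6$, by~\eqref{eq:piece}. Suppose that $r\geq4$. None of $P_2,\ldots,P_{r-1}$ has caused a cut, so none of them is marked. One of $P_2$ and $P_3$, say $P_j$, has a kept service point and is therefore not late. Let $i$ be its departure level. Its future contains $P_j,\ldots,P_r$, which thus weigh at most $K-i+14k^3$. By~\eqref{eq:piece}, the traversals $P_1,\ldots,P_{j-1}$ weigh at most $i+4$.

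In both cases, $R$ has weight at most $K+14k^3+4\leq(1+20/k)H$. Giving each route the total amount with which it occurs yields the required fractional plan.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:one}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_0$ be the least power of two that is at least $256/\eps$, and let $k_1$ be the least power of two that is at least $\max(k_0,\log_2m)$. Make every arc serviceable at its tail. The load is at most $2^{k_1}$, and the fractional plan of Lemma~\ref{lem:average} is admissible.

Apply Proposition~\ref{prop:core} successively with $k=k_1,k_1/2,\ldots,k_0$. After the application with parameter $k$, a change of unit makes the weights integral and the limit equal to $K=k^{10}+20k^9$. We have $K+1\leq2k^{10}\leq2^{k/2}$. Lemma~\ref{lem:load} thus provides the hypothesis of the next application, with no further loss.

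The numbers $20/k$ add up to less than $40/k_0\leq\eps/6$. The last coarsening therefore has a fractional plan with excess less than $1$ and, in the original unit, with limit at most $e^{\eps/6}H\leq(1+\eps)H$. In the unit that makes its weights integral, this limit $K$ satisfies
\[
\log_2(K+1)\leq1+10\log_2k_0\leq91+10\log_2(1/\eps).
\]
Proposition~\ref{prop:round} gives a daily plan with excess $80\log_2(1/\eps)+745$. Expand it into a daily plan of the original instance, and apply Lemma~\ref{lem:rotation}.

Since $k_1=O(1/\eps+\log m)$, the algorithm is polynomial in the size of the instance and in $1/\eps$. If one of its linear programs has no solution, then the instance is infeasible. Otherwise, it returns a rotation as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Theorem~\ref{thm:main} with $\eps=1$ gives a daily plan with limit $2H$ and excess $s=750$. Form the directed graph with one arc for each of its routes, and with $B$ contracted into one vertex. Its in- and outdegrees are equal, and they are at most $s$ outside $B$.

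Putting $1/s$ on every arc gives a circulation that sends at most one unit through each vertex outside $B$, and exactly one unit through those of degree $s$. By the integrality of network flows, some $0/1$ circulation has the same two properties. Give its arcs the color $s$, remove them, and continue with $s-1$. In the end, all arcs are colored, except possibly loops at $B$. At each vertex outside $B$, each color is either absent or appears on exactly one entering arc and one leaving arc.

Let $j_1<\cdots<j_r$ be the colors present at $v\notin B$. For $t<r$, concatenate the entering route of color $j_t$ with the leaving route of color $j_{t+1}$. At most one route still ends at $v$. Colors increase along each new route, so it has weight at most $2sH$.
\end{proof}

\section{Both relaxations are needed}

\begin{proof}[Proof of Proposition~\ref{prop:needed}, item \textup{(i)}]
Take a single base $b$ and a complete binary tree with $h$ levels. For each vertex $t$ of the tree, introduce two airports $u_t$ and $v_t$, a loop of weight $h$ at $u_t$, and the arcs $(u_t,v_t)$ and $(b,v_t)$. Add the arc $(v_t,u_{t'})$ for each child $t'$ of $t$, or two arcs $(v_t,b)$ if $t$ is a leaf. Finally, add the arc $(b,u_r)$ for the root $r$. All arcs other than the loops have weight $1$. This graph is Eulerian.

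At each $v_t$, send the airplane coming from $b$ to the two leaving arcs on alternate days. Then, every other day, $u_t$ receives an airplane that has flown no loop since its last check. Let this airplane fly the loop on the next two days and then go to $v_t$. Let the airplanes arriving on the other days go directly to $v_t$. Each arc is flown once per day, and an airplane flies at most two loops between checks. The instance is thus feasible with $H=4h+1$.

In a daily plan with excess $0$, no route starts at $u_t$, so the loop at $u_t$ must follow the other arc entering $u_t$. The route that begins with $(b,u_r)$ then contains one loop on each level of the tree. Its weight is at least $h^2$, which exceeds $CH$ for large $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}, item \textup{(ii)}]
By~\cite{OAI}, for every fixed integer $c\geq0$, it is $\mathsf{NP}$-hard to distinguish the bin packing instances that fit into a given number $\beta$ of bins from those that need more than $\beta+c$ bins. We may assume that the sizes and the capacity $L$ are integers, and that $\beta$ is at most the number of items.

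Take a base and one other airport, joined by $\beta$ arcs of weight $1$ in each direction. For each item, put at this airport a loop whose weight is three times the size of the item. Set $H=3L+2$. If the items fit into $\beta$ bins, this instance is feasible. Conversely, a daily plan with limit $H$ and excess $c$ has at most $\beta+c$ routes, and the items on each route fit into one bin. An algorithm as in the statement would therefore distinguish the two cases.
\end{proof}

\end{document}
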